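\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\kl}[2]{\mathrm{KL}(#1\,\|\,#2)}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\expt}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\AI}{\mathcal{A}_{\mathsf I}}
\newcommand{\AP}{\mathcal{A}_{\mathsf P}}

\title{A Short Analysis of Track-and-Stop Causal Discovery}
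\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fixed-confidence causal discovery asks for the true causal graph, with error probability at most $\delta$, from as few interventional samples as possible. Elahi, Wei, Kocaoglu and Ghasemi gave an exact and a practical track-and-stop algorithm for this task. Their main theorem states that both are sound and determines their expected sample sizes as $\delta\to0$. We give a short, elementary proof of the whole theorem, with the original stopping threshold. Identifiability follows by deleting a sink. A single maximal inequality, proved by rounding to a grid, gives both soundness and consistency. One closed chain of inequalities then gives the growth rate of the stopping statistic for both algorithms at once. The proof needs no minimax theorem, no change-of-measure lower bound and no theory of interventional Markov equivalence.
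\end{abstract}

\section{Introduction}

Observational data determine a causal directed acyclic graph (DAG) only up to Markov equivalence, and the remaining edges have to be oriented by experiments. When each experiment returns one sample, the learner must decide both where to intervene and when to stop. This is a sequential design problem in the sense of \citet{chernoff}. \citet{elahi} address it by combining the track-and-stop method \citep{gk} with a no-regret learner that plays against a best response \citep{dkm}. Their exact algorithm searches the entire equivalence class, and their practical algorithm learns one edge cut per intervention target. The guarantees for both form their Theorem~2, which is the subject of this paper.

The original proof analyzes the two algorithms separately and relies on several substantial results. Table~\ref{tab} lists them next to what replaces them here. The shorter argument also supplies three steps that the original leaves incomplete. First, the original applies a concentration bound for a fixed time and level at a random time and level. Second, it sketches only one of the two inequalities in the limit for the practical algorithm. Third, it deduces identifiability from a theorem that distinguishes whole families of distributions, whereas one has to distinguish the particular laws computed from the given observational distribution.

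\begin{table}[t]
\centering\small
\begin{tabular}{p{3.1cm}p{6.6cm}p{5.2cm}}
\toprule
Step & \citet{elahi} & This paper\\
\midrule
Identifiability & Interventional Markov equivalence \citep{hb} & Deletion of a sink (Lemma~\ref{lem:cut})\\
Concentration & The inequality of \citet{vpg}, and a stopped Hoeffding inequality & One union bound over a grid (Lemma~\ref{lem:max})\\
Allocation & Minimax duality, with one analysis per algorithm & The chain \eqref{eq:chain}, for both algorithms\\
Lower bound on $\expt[\tau_\delta]$ & Change of measure, for the exact algorithm & Read off the stopping rule, for both\\
\bottomrule
\end{tabular}
\caption{Ingredients of the two proofs. Both also use a regret bound and a tracking bound, which are reproved here as Lemmas~\ref{lem:hedge} and~\ref{lem:track}.}
\label{tab}
\end{table}

We know of no other proof of this theorem. The closest analysis is that of \citet{dkm}, for an optimistic algorithm in one-parameter exponential families. \citet{lin} study track-and-stop over finitely many hypotheses with oracle allocations, and \citet{focus} study linear Gaussian causal models. Both of these papers add a term of order $\ln t$ to the stopping threshold, as does the mixture bound for categorical data of \citet{jonsson}. The threshold of \citet{elahi} grows only like $\ln\ln t$, so those arguments do not show that it is valid. \citet{zhou} quote the identifiability lemma from \citet{elahi}.

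Several of our tools are classical. Comparing a learner with a fixed optimal mixed strategy is due to \citet{fs}. Quick convergence was brought to sequential testing by \citet{lai}, and \citet{elahi} also use integrable last exit times. Union bounds over geometric families of exponential martingales go back to \citet{dr}. Versions for the Kullback--Leibler divergence, based on peeling the sample counts, are due to \citet{gc}, \citet{mcp} and \citet{vpg}. Our contributions are the following.
\begin{itemize}
\item We show by one induction that the orientation of a cut and the interventional laws at that cut determine each other.
\item We validate the original threshold uniformly in time. Rounding the divergence of each outcome removes the need to peel the counts or to reduce to Bernoulli variables.
\item We find the exact growth rate of the stopping statistic in one argument for both algorithms. The upper and lower bounds on the expected sample size both follow from it.
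\end{itemize}

\section{Problem Formulation}

Let $\bV$ be a finite set of variables, each with finitely many and at least two values. For $\bS\subseteq\bV$, let $\omega(\bS)$ be the set of joint values of $\bS$. The observational distribution $P$ factorizes over an unknown DAG $\cD^*$. It is \emph{faithful} to $\cD^*$ if each of its conditional independences corresponds to a $d$-separation in $\cD^*$. We write $\cC$ for the completed partially directed graph (CPDAG) of $\cD^*$ and $[\cC]$ for its Markov equivalence class. There is nothing to learn unless $|[\cC]|\ge2$, which we assume.

\begin{assumption}\label{ass}
The distribution $P$ is known, strictly positive and faithful to $\cD^*$.
\end{assumption}

\begin{remark}
Positivity is implicit in \citet{elahi}. It is a hypothesis of the theorem of \citet{hb} that they invoke, and their analysis needs a finite bound on all divergences from candidate laws. Without it the candidate laws can be undefined and the rewards infinite, so that the algorithms themselves are undefined. \citet{zhou} state it explicitly.
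\end{remark}

For $\bs\in\omega(\bS)$, let $\Omega_\bs$ be the set of $\bv\in\omega(\bV)$ that agree with $\bs$. Under $\cD\in[\cC]$, the intervention $do(\bS=\bs)$ produces the law
\begin{equation}\label{eq:trunc}
P^{\cD}_{\bs}(\bv)=\prod_{X\notin\bS}P(x\mid \mathsf{pa}_{\cD}(X)),\qquad \bv\in\Omega_\bs .
\end{equation}
We abbreviate $P_\bs=P_\bs^{\cD^*}$. Let $B$ be the largest of the finitely many numbers $\ln(1/P^\cD_\bs(\bv))$. On distributions $Q$ over $\Omega_\bs$, the map $Q\mapsto\kl{Q}{P^\cD_\bs}$ is continuous and takes values in $[0,B]$.

\medskip\noindent
\textbf{Fixed Confidence:} Given a family $\cS$ of nonempty targets, the actions form the disjoint union $\cI=\bigcup_{\bS\in\cS}\omega(\bS)$. In round $t$ the learner picks $\bs_t\in\cI$ from the history and receives a fresh sample $\bv_t\sim P_{\bs_t}$. It stops at a time $\tau_\delta$ and returns an answer $\psi$. After $t$ rounds, $N_t(\bs)$ is the number of uses of $\bs$ and $\bar P_{\bs,t}$ is the empirical law of their outcomes. Throughout,
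\[
K=|\cI|\ge2,\qquad M=|\omega(\bV)|\ge4,\qquad k=K(M-1).
\]

\section{Preliminaries}

We use four textbook facts.
\begin{itemize}
\item Two DAGs are Markov equivalent if and only if they have the same skeleton and v-structures \citep{vp}.
\item Ville's inequality: a nonnegative supermartingale with $W_0=1$ satisfies $\prob(\exists t:W_t\ge w)\le1/w$.
\item Pinsker's inequality: $\|Q-Q'\|_1^2\le2\,\kl{Q}{Q'}$.
\item Hoeffding's lemma: if $Y\in[0,B]$, then $\ln\expt e^{\eta Y}\le\eta\,\expt Y+\eta^2B^2/8$.
\end{itemize}

\begin{definition}[Quick Convergence; see \citealp{lai}]
A property of round $t$ holds \emph{quickly} if the last $t$ at which it fails has finite expectation. We write $X_t\lesssim Y_t$ if, for every $\epsilon>0$, the inequality $X_t\le Y_t+\epsilon$ holds quickly. We write $X_t\approx Y_t$ if $X_t\lesssim Y_t$ and $Y_t\lesssim X_t$, coordinatewise for vectors.
\end{definition}

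We apply these relations only to sequences bounded by deterministic constants, and then they obey the usual rules for limits. Indeed, finitely many properties that hold quickly also hold quickly together. Hence the relations are transitive and can be added, $\approx$ is preserved by Lipschitz maps, and $X_t\approx x$ implies $g(X_t)\approx g(x)$ when $g$ is continuous at the constant $x$. They can also be averaged, as in \citet[Appendix E]{sf}:
\begin{equation}\label{eq:avg}
X_t\lesssim Y_t\quad\Longrightarrow\quad \frac1t\sum_{i\le t}X_i\lesssim\frac1t\sum_{i\le t}Y_i .
\end{equation}
To see this, suppose that $X_i-Y_i$ is always at most $C$ and is at most $\epsilon$ after an integrable time $L$. Then its average is at most $2\epsilon$ after the integrable time $CL/\epsilon$.

\section{Algorithm Initialization}

The family $\cS$ is a \emph{graph separating system}: each undirected edge of $\cC$ has exactly one endpoint in some $\bS\in\cS$. A \emph{configuration} $\mathsf C(\bS)$ is an orientation of the edges between $\bS$ and $\bV\setminus\bS$ that occurs in some member of $[\cC]$. The true configuration is denoted by $\mathsf C^*(\bS)$. Two distinct members of $[\cC]$ therefore have different configurations at some target.

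\begin{lemma}\label{lem:cut}
Let $P$ be strictly positive, and Markov and faithful to two Markov equivalent DAGs $\cD$ and $\cD'$. For every $\bS\subseteq\bV$, the following are equivalent:
\begin{enumerate}
\item[(i)] $P^{\cD}_\bs=P^{\cD'}_\bs$ for all $\bs\in\omega(\bS)$;
\item[(ii)] $\cD$ and $\cD'$ have the same configuration at $\bS$.
\end{enumerate}
\end{lemma}

\begin{proof}
Regard the product in \eqref{eq:trunc} as a function $g^\cD_\bS$ on all of $\omega(\bV)$, so that (i) says $g^\cD_\bS=g^{\cD'}_\bS$. For either graph, $g_\bS\, g_{\bV\setminus\bS}=P>0$. Thus neither (i) nor (ii) changes when $\bS$ is replaced by its complement. We use induction on $|\bV|$, the empty case being trivial. Take a sink $Z$ of $\cD$. By the symmetry we may assume $Z\in\bS$. We claim that each of (i) and (ii) implies
\begin{equation}\label{eq:sink}
Z\text{ has no child outside }\bS\text{ in }\cD'.
\end{equation}

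For (ii) this is immediate. Under (i), the function $g^{\cD'}_\bS=g^\cD_\bS$ does not depend on the value $z$. For $X\notin\bS$, the factor $P(x\mid\mathsf{pa}_{\cD'}(X))$ can be recovered from $g^{\cD'}_\bS$: sum out the variables outside $\bS$ that follow $X$ in a topological order of $\cD'$, and normalize over $x$. So this factor does not depend on $z$ either. If $Z$ were a parent of $X$ in $\cD'$, these two adjacent variables would be independent given the other parents of $X$, contrary to faithfulness. This proves the claim.

We may therefore assume \eqref{eq:sink}. Then all cut edges at $Z$ point into $Z$ in both graphs, and $z$ occurs in no factor of $g^\cD_\bS$ or $g^{\cD'}_\bS$. So deleting $Z$ changes neither (i) nor (ii). The marginal of $P$ is Markov and faithful to $\cD-Z$, because deleting a sink preserves $d$-separation among the other vertices. The graph $\cD'-Z$ has the same skeleton and v-structures as $\cD-Z$, so the induction hypothesis applies.
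\end{proof}

The implication (ii)$\Rightarrow$(i) is known \citep{hb,perkovic}. It makes the law $P_\bs^{\mathsf C(\bS)}$ of a configuration well defined, and this is the law that \citet{elahi} compute with the formula of \citet{perkovic}.

\section{Online Algorithms and Analysis}

\subsection{The Exact Algorithm and Its Practical Implementation}

Both algorithms of \citet{elahi} are instances of one scheme. It works with \emph{blocks} $b$, each consisting of a set of actions $\cI_b$ and a set of hypotheses $\cH_b$.
\begin{itemize}
\item The exact algorithm $\AI$ has one block, with $\cI_b=\cI$ and $\cH_b=[\cC]$.
\item The practical algorithm $\AP$ has a block for each target $\bS$, with $\cI_b=\omega(\bS)$ and with the configurations at $\bS$ as hypotheses. A target with only one configuration forms no block: the laws of its actions are known, and their allocation is zero.
\end{itemize}
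Let $\bh^*=(h_b^*)_b$ be the tuple of true hypotheses. It determines $\cD^*$, and we identify the two. By Lemma~\ref{lem:cut} and the separating property, in both cases
\begin{equation}\label{eq:sep}
\text{for each }h\in\cH_b\setminus\{h^*_b\}\text{ there is }\bs\in\cI_b\text{ with }P^h_\bs\ne P_\bs .
\end{equation}

\noindent
\textbf{Estimation and Termination:} The first $K$ rounds use each action once. For $t\ge K$ and $h\in\cH_b$, put
\[
a_t(h)=\big(\kl{\bar P_{\bs,t}}{P^h_\bs}\big)_{\bs\in\cI_b},\qquad \ell_t(h)=\ip{N_t}{a_t(h)} .
\]
Here and below, vectors indexed by $\cI$ are restricted to $\cI_b$ when necessary. The maximum likelihood estimate $\hat h_{b,t}$ minimizes $\ell_t$ over $\cH_b$, and $\hat\bh_t=(\hat h_{b,t})_b$. The stopping statistic is a minimum over all other tuples:
\begin{equation}\label{eq:d}
d_t=\min_{\bh\ne\hat\bh_t}\ \sum_{\bs\in\cI}N_t(\bs)\,\kl{\bar P_{\bs,t}}{P^{\bh}_\bs}.
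\end{equation}
The algorithm returns $\psi=\hat\bh_{\tau_\delta}$, where
\[
\tau_\delta=\inf\{t\ge K: d_t\ge k,\ f_t(d_t)<\delta\},\qquad
f_t(x)=\Big(\frac{2e\,x\lceil x\ln t+1\rceil}{k}\Big)^{k}e^{1-x}.
\]

\noindent
\textbf{Local Allocation:} Each block runs AdaHedge \citep{adahedge}, recalled in Section~\ref{sec:hedge}, to produce a vector $\xi_{b,t}$ in the simplex $\Delta(\cI_b)$. Its reward vector is $r_{b,t}=a_t(h')$, where $h'$ minimizes $\ip{\xi_{b,t}}{a_t(h)}$ over $h\ne\hat h_{b,t}$. For $t<K$ the rewards are zero.

\medskip\noindent
\textbf{Global Allocation:} The vector $\alpha_t\in\Delta(\cI)$ is given by
\[
c_{b,t}=\frac1t\sum_{i\le t}\ip{\xi_{b,i}}{r_{b,i}},\qquad
\gamma_{b,t}=\frac{1/c_{b,t}}{\sum_{b'}1/c_{b',t}},\qquad
\alpha_t=\gamma_{b,t}\,\xi_{b,t}\ \text{ on }\cI_b .
\]
If some $c_{b,t}$ is zero, the weights $\gamma_{b,t}$ are uniform. For $\AI$ the single weight is always $1$.

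\medskip\noindent
\textbf{Intervention Selection:} Let $t\ge K$. If $\min_\bs N_t(\bs)<\sqrt t$, then $\bs_{t+1}$ is a least used action (forced exploration). Otherwise $\bs_{t+1}$ maximizes $A_t(\bs)/N_t(\bs)$, where $A_t=\sum_{i\le t}\alpha_i$ (allocation matching).

All ties are broken in a fixed order. The sampling rule does not involve $\delta$, so we let it run forever and define every $\tau_\delta$ on the same trajectory.

\begin{remark}
In a few places the displays of \citet{elahi} disagree with their prose or proofs, and we follow the latter.
(a)~The learner is the published AdaHedge, whose regret bound they use. The recursion printed for it would start with an infinite learning rate and then keep only the leaders of the first round.
(b)~For $\AP$, \eqref{eq:d} is the statistic in their proof of the sample complexity. The formula in their main text has a divergence with its arguments reversed.
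(c)~The direction of the test on $f_t(d_t)$ and the denominator $N_t(\bs)$ are taken from their prose, not their pseudocode.
\end{remark}

\subsection{An Asymptotic Analysis of the Algorithms}

The two information rates are
\begin{align*}
c(\cD^*)&=\max_{\alpha\in\Delta(\cI)}\ \min_{\cD\in[\cC]\setminus\{\cD^*\}}\ \sum_{\bs\in\cI}\alpha_\bs\,\kl{P_\bs}{P_\bs^\cD},\\
\underline c(\cD^*)&=\max_{\alpha\in\Delta(\cI)}\ \min_{\bS\in\cS}\ \min_{\mathsf C(\bS)\ne\mathsf C^*(\bS)}\ \sum_{\bs\in\omega(\bS)}\alpha_\bs\,\kl{P_\bs}{P_\bs^{\mathsf C(\bS)}}.
\end{align*}

\begin{theorem}[Theorem 2 of \citealp{elahi}]\label{thm}
Under Assumption~\ref{ass}, the algorithms $\AI$ and $\AP$ satisfy the following.
\begin{itemize}
\item For every $\delta\in(0,1)$, $\prob(\psi\ne\cD^*)\le\delta$ and $\prob(\tau_\delta=\infty)=0$.
\item We have $c(\cD^*)\ge\underline c(\cD^*)$ and
\[
\lim_{\delta\to0}\frac{\ln(1/\delta)}{\expt[\tau_\delta]}=
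\begin{cases}c(\cD^*)&\text{for }\AI,\\ \underline c(\cD^*)&\text{for }\AP.\end{cases}
\]
\end{itemize}
\end{theorem}

The complete proof is in Appendix~\ref{app}. Its only probabilistic estimate concerns the distance between the data and the truth,
\[
G_t=\sum_{\bs\in\cI}N_t(\bs)\,\kl{\bar P_{\bs,t}}{P_\bs},\qquad t\ge K .
\]
A wrong answer forces $G_t\ge d_t$, which we show is unlikely. The same estimate makes the empirical laws converge quickly, and then $d_t/t$ converges quickly to the stated rate.

\section{Conclusion}

The guarantees of track-and-stop causal discovery follow from an induction on the graph, one maximal inequality and the usual rules for limits. Once both algorithms are written in terms of blocks, the practical one needs no separate analysis. AdaHedge enters only through its regret bound, so Theorem~\ref{thm} holds for every learner whose worst-case regret on rewards in $[0,B]$ is $o(t)$.

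\appendix
\section{Supplementary Material}\label{app}

\subsection{Supporting Lemmas for Theorem~\ref{thm}}

The first two lemmas are deterministic and known. The first, with its proof, is from \citet{adahedge}. The second is the usual tracking argument \citep{gk,dkm,elahi}. We include both proofs to keep the paper self-contained.

\subsubsection{Supporting Lemma for AdaHedge}\label{sec:hedge}

Consider $m\ge2$ actions and rewards $r_t\in[0,B]^m$, and let $R_t=\sum_{i\le t}r_i$. Starting from $\Delta_0=0$, AdaHedge sets
\[
\eta_t=\frac{\ln m}{\Delta_{t-1}},\qquad \xi_t\propto e^{\eta_tR_{t-1}},\qquad
\mu_t=\frac1{\eta_t}\ln\ip{\xi_t}{e^{\eta_tr_t}},\qquad
\Delta_t=\Delta_{t-1}+\mu_t-\ip{\xi_t}{r_t}.
\]
While $\Delta_{t-1}=0$, these formulas are read as limits. In that case each earlier reward vector has equal coordinates, $\xi_t$ is uniform and $\mu_t=\max_\bs r_t(\bs)$.

\begin{lemma}\label{lem:hedge}
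For every probability vector $\xi$, we have $\sum_{i\le t}\ip{\xi-\xi_i}{r_i}\le B\sqrt{t(4+\ln m)}$.
\end{lemma}

\begin{proof}
By Jensen's inequality, $\Delta_t$ is nondecreasing in $t$, and $\Phi_t(\eta)=\eta^{-1}\ln\big(\frac1m\sum_\bs e^{\eta R_t(\bs)}\big)$ is nondecreasing in $\eta$. Since $\mu_i=\Phi_i(\eta_i)-\Phi_{i-1}(\eta_i)$, telescoping gives $\sum_{i\le t}\mu_i\ge\Phi_t(\eta_t)\ge\max_\bs R_t(\bs)-\Delta_{t-1}$. The regret is therefore at most $2\Delta_t$. The increment $\Delta_i-\Delta_{i-1}$ is at most $B$, and at most $\eta_iB^2/8$ by Hoeffding's lemma. Hence $\Delta_i^2-\Delta_{i-1}^2\le B^2(1+\frac14\ln m)$, and we sum over $i$.
\end{proof}

\subsubsection{Supporting Lemma on Allocation Matching}

\begin{lemma}\label{lem:track}
For all $t$ and $\bs$, $|N_t(\bs)-A_t(\bs)|\le K(\sqrt t+1)$. Moreover, $\min_\bs N_t(\bs)\ge\sqrt{t/2}$ for all $t$ beyond a deterministic time.
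\end{lemma}

\begin{proof}
Both $N_t$ and $A_t$ have total mass $t$. So the action chosen after round $t\ge K$ has either $N_t(\bs)<\sqrt t$ or $N_t(\bs)\le A_t(\bs)$. By induction, $N_t(\bs)-A_t(\bs)\le\sqrt t+1$ for all $t$ and $\bs$. These $K$ differences sum to zero, which gives the first claim.

Suppose $t\ge2K$ and $\min_\bs N_t(\bs)<\sqrt{t/2}$. Then each of the last $\lfloor t/2\rfloor$ choices was forced and went to an action whose count was in $[1,\sqrt{t/2})$. This happens at most $\sqrt{t/2}$ times per action. Thus $\lfloor t/2\rfloor\le K\sqrt{t/2}$, which bounds $t$.
\end{proof}

\subsubsection{Supporting Lemma on Concentration}

\begin{lemma}\label{lem:max}
For real numbers $x,T\ge2$ and $J=\lceil x\ln T+1\rceil$,
\[
\prob\big(\exists t\in[K,T]:G_t\ge x\big)\le(2J)^{k-2}e^{k-x}.
\]
\end{lemma}

\begin{proof}
Call a pair $(\bs,\bv)$ with $\bs\in\cI$ and $\bv\in\Omega_\bs$ a \emph{cell}. An intervention fixes at least one variable, so $|\Omega_\bs|\le M/2$ and there are at most $KM/2\le k-2$ cells. For each cell, the function
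\[
\phi_{\bs,\bv}(y)=y\ln\frac{y}{P_\bs(\bv)}-y+P_\bs(\bv),\qquad y\ge0,
\]
is continuous, strictly convex and nonnegative, and it vanishes at $P_\bs(\bv)$. Here $0\ln0=0$. In this notation, $G_t=\sum_{\bs,\bv}N_t(\bs)\,\phi_{\bs,\bv}(\bar P_{\bs,t}(\bv))$. Define the \emph{levels}
\[
u_j=\frac xT\big(e^{2j/x}-1\big),\qquad 0\le j<J,
\]
so that $u_0=0$ and $u_{J-1}\ge x(T^2-1)/T\ge x$. Let $\mathcal Q$ be the set of nonnegative arrays $q=(q_{\bs,\bv})$ such that every $\phi_{\bs,\bv}(q_{\bs,\bv})$ is a level. Strict convexity gives $|\mathcal Q|\le(2J)^{k-2}$.

For $q\in\mathcal Q$, put $z_\bs=\sum_\bv q_{\bs,\bv}$ and
\[
W_t(q)=\prod_{i\le t}\frac{q_{\bs_i,\bv_i}}{P_{\bs_i}(\bv_i)}\,e^{1-z_{\bs_i}} .
\]
Each factor has conditional mean of the form $ze^{1-z}\le1$, so $W_t(q)$ is a nonnegative supermartingale. By Ville's inequality and a union bound, it suffices to show that if $t\in[K,T]$ and $G_t\ge x$, then $\ln W_t(q)\ge x-k$ for some $q\in\mathcal Q$.

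In each cell, round $u=\phi_{\bs,\bv}(\bar P_{\bs,t}(\bv))$ down to the nearest level $u'$. By continuity, we can choose $q_{\bs,\bv}$ between $P_\bs(\bv)$ and $\bar P_{\bs,t}(\bv)$ with $\phi_{\bs,\bv}(q_{\bs,\bv})=u'$. Then
\[
\ln W_t(q)=\sum_{\bs,\bv}N_t(\bs)\Big[\phi_{\bs,\bv}(q_{\bs,\bv})+\big(\bar P_{\bs,t}(\bv)-q_{\bs,\bv}\big)\ln\frac{q_{\bs,\bv}}{P_\bs(\bv)}\Big]
\ge\sum_{\bs,\bv}N_t(\bs)\,\phi_{\bs,\bv}(q_{\bs,\bv}),
\]
because the two factors of the dropped term have the same sign. (If $q_{\bs,\bv}=0$, then $\bar P_{\bs,t}(\bv)=0$ and that term is zero.)

If some cell is rounded to the top level, the last sum is at least $x$. Otherwise every cell has $u'+x/T\ge e^{-2/x}(u+x/T)$, and hence $u'\ge(1-2/x)u-2/T$. Since $\sum_{\bs,\bv}N_t(\bs)\le TM/2$, the last sum is then at least
\[
(1-2/x)\,G_t-M\ \ge\ x-2-M\ \ge\ x-k.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm}}

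We bound the error probability in Lemma~\ref{lem:acc}, find the growth rate of $d_t$ in Lemma~\ref{lem:rate}, and then read off the stopping time.

\subsubsection{Accuracy of Both Algorithms}

\begin{lemma}\label{lem:acc}
For every $\delta\in(0,1)$, $\prob(\tau_\delta<\infty,\ \psi\ne\cD^*)\le\delta$.
\end{lemma}

\begin{proof}
For each integer $J\ge1$, define $x_J\ge2$ and $T_J$ by
\[
(2eJ)^ke^{1-x_J}=\delta,\qquad x_J\ln T_J+1=J .
\]
Suppose the algorithm stops at time $t$ with a wrong answer. Then $\bh^*$ takes part in the minimum \eqref{eq:d}, so $G_t\ge d_t$. Take $J=\lceil d_t\ln t+1\rceil$. As $d_t\ge k$, we have $(2eJ)^ke^{1-d_t}\le f_t(d_t)<\delta$, and so $d_t\ge x_J$. It follows that $x_J\ln t+1\le J$, that is, $t\le T_J$.

An error thus implies that, for some $J$, we have $G_t\ge x_J$ at some $t\in[K,T_J]$. This event is empty if $T_J<2$. By Lemma~\ref{lem:max}, the error probability is at most
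\[
\sum_{J\ge1}(2J)^{k-2}e^{k-x_J}=\sum_{J\ge1}\frac{\delta}{4eJ^2}<\delta.\qedhere
\]
\end{proof}

\subsubsection{Asymptotic Performance of Both Algorithms}

For $h\in\cH_b$ let $a(h)=(\kl{P_\bs}{P^h_\bs})_{\bs\in\cI_b}$, and define
\[
F_b(w)=\min_{h\in\cH_b\setminus\{h_b^*\}}\ip{w}{a(h)},\qquad
c_b=\max_{\xi\in\Delta(\cI_b)}F_b(\xi),\qquad
\kappa=\max_{\alpha\in\Delta(\cI)}\min_bF_b(\alpha).
\]
Thus $\kappa=c(\cD^*)$ for $\AI$ and $\kappa=\underline c(\cD^*)$ for $\AP$. Each $F_b$ is concave, Lipschitz and positively homogeneous, and $c_b>0$ by \eqref{eq:sep}. If $\alpha$ gives mass $\gamma_b$ to block $b$, the best possible value of $F_b(\alpha)$ is $\gamma_bc_b$. The minimum of these values is largest when they are all equal and $\sum_b\gamma_b=1$, so
\begin{equation}\label{eq:kappa}
\kappa=\Big(\sum_b1/c_b\Big)^{-1}>0 .
\end{equation}

\begin{lemma}\label{lem:rate}
For both algorithms, $d_t/t\approx\kappa$.
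\end{lemma}

\begin{proof}
\emph{Estimates.} Lemma~\ref{lem:max}, with $T=t$ and $x=t^{1/4}$, gives $\sum_t t\,\prob(G_t\ge t^{1/4})<\infty$. So $G_t<t^{1/4}$ holds quickly. Since $N_t(\bs)\ge\sqrt{t/2}$ for large $t$, Pinsker's inequality yields $\bar P_{\bs,t}\approx P_\bs$. By continuity, $a_t(h)\approx a(h)$ for every $h$.

Let $h\ne h_b^*$. Coordinate $\bs$ of $a_t(h)-a_t(h_b^*)$ is identically zero if $P^h_\bs=P_\bs$, and otherwise it is positive quickly. By \eqref{eq:sep} the second case occurs, so $\ell_t(h)>\ell_t(h_b^*)$ holds quickly. Hence $\hat\bh_t=\bh^*$ holds quickly. When $\hat\bh_t=\bh^*$, the minimum in \eqref{eq:d} is attained by changing a single block, so that $d_t=G_t+\min_b\min_{h\ne h_b^*}[\ell_t(h)-\ell_t(h_b^*)]$. As $a(h_b^*)=0$, we obtain
\begin{equation}\label{eq:dF}
d_t/t\approx\min_bF_b(N_t/t).
\end{equation}

\emph{Allocation within a block.} Fix $b$. Let $\xi^*\in\Delta(\cI_b)$ maximize $F_b$, and put $\bar\xi_{b,t}=\frac1t\sum_{i\le t}\xi_{b,i}$. When $\hat h_{b,t}=h_b^*$, the reward $r_{b,t}$ comes from a best response to $\xi_{b,t}$ among the false hypotheses. Therefore $c_b\lesssim\ip{\xi^*}{r_{b,t}}$ and $\ip{\xi_{b,t}}{r_{b,t}}\approx F_b(\xi_{b,t})$. This gives the closed chain
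\begin{equation}\label{eq:chain}
c_b\ \lesssim\ \frac1t\sum_{i\le t}\ip{\xi^*}{r_{b,i}}\ \lesssim\ c_{b,t}\ \approx\ \frac1t\sum_{i\le t}F_b(\xi_{b,i})\ \le\ F_b(\bar\xi_{b,t})\ \le\ c_b .
\end{equation}
The first and third steps are averages as in \eqref{eq:avg}, the second is Lemma~\ref{lem:hedge}, and the fourth is concavity. All terms of the chain are thus $\approx c_b$. In particular, $c_{b,t}\approx c_b$ and $F_b(\bar\xi_{b,t})\approx c_b$.

\emph{Allocation across blocks.} From $c_{b,t}\approx c_b$ and \eqref{eq:kappa} we get $\gamma_{b,t}\approx\kappa/c_b$. By Lemma~\ref{lem:track} and \eqref{eq:avg}, we have $N_t/t\approx A_t/t\approx(\kappa/c_b)\,\bar\xi_{b,t}$ on $\cI_b$. Consequently $F_b(N_t/t)\approx(\kappa/c_b)F_b(\bar\xi_{b,t})\approx\kappa$ for every $b$, and \eqref{eq:dF} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm}]
Fix $\epsilon\in(0,\kappa)$. We always have $d_t\le Bt$, so $f_t(d_t)\le e^{-d_t+O(\ln t)}$ with a deterministic implied constant. By Lemma~\ref{lem:rate}, there is an integrable time $L\ge K$, not depending on $\delta$, such that
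\[
k\le d_t\le(\kappa+\epsilon)t\quad\text{and}\quad f_t(d_t)\le e^{-(\kappa-\epsilon)t}\qquad\text{for all }t>L .
\]
The stopping condition holds at every $t$ that exceeds both $L$ and $\ln(1/\delta)/(\kappa-\epsilon)$. Hence
\[
\tau_\delta\le L+1+\frac{\ln(1/\delta)}{\kappa-\epsilon}.
\]
So $\tau_\delta$ is almost surely finite, which together with Lemma~\ref{lem:acc} proves the first assertion. In the other direction, $f_t(x)\ge e^{-x}$ for $x\ge k$, so stopping requires
\[
\ln(1/\delta)\le d_{\tau_\delta}\le(\kappa+\epsilon)\tau_\delta+BL .
\]
Take expectations in the last two displays, and let $\delta\to0$ and then $\epsilon\to0$. This gives $\ln(1/\delta)/\expt[\tau_\delta]\to\kappa$.

Finally, each $\cD\in[\cC]\setminus\{\cD^*\}$ has a false configuration at some $\bS\in\cS$. Keeping only the terms with $\bs\in\omega(\bS)$ in the sum that defines $c(\cD^*)$ shows that $c(\cD^*)\ge\underline c(\cD^*)$.
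\end{proof}

\end{document}
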